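\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Linear Convergence of Extra-Gradient Methods
for Nonconvex-Nonconcave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hajizadeh, Lu and Grimmer stated a linear rate for the damped Extra-Gradient
Method (EGM) on smooth minimax problems with positive interaction dominance.
Their theorem is false as printed: a quadratic in two variables meets its
hypotheses and makes the method diverge. The cause is a missing square root.
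In this paper, we give a short, self-contained proof of the theorem with the
square root restored, for all parameters at which the restored bound implies
convergence. The proof uses one block matrix inversion and a few Lipschitz
estimates. It needs no saddle envelope, no convergence theorem for the proximal
point method and no Taylor expansion, and it removes the weak convexity constant
from the rate. We also find the exact range of damping parameters that guarantees
convergence when the step-size is below the reciprocal of the smoothness constant.
\end{abstract}

\section{Introduction}

Gradient methods for the minimax problem
\begin{equation}\label{problem}
  \min_{x\in\R^n}\max_{y\in\R^m} L(x,y)
\end{equation}
can cycle or diverge when $L$ is not convex-concave. Grimmer, Lu, Worah and
Mirrokni \cite{GLWM} found that a strong enough coupling between $x$ and $y$,
called interaction dominance, makes the damped Proximal Point Method (PPM)
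converge linearly. Each PPM step is itself a minimax problem, so one would like
the same guarantee for an explicit method. With $z=(x,y)$ and
$F=(\nabla_xL,-\nabla_yL)$, damped EGM with step-size $s>0$ and damping
$\lambda>0$ is
\begin{equation}\label{egm}
  z_{k+1}=z_k-\lambda sF\bigl(z_k-sF(z_k)\bigr).
\end{equation}

Let $\alpha$, $\beta$ and $\rho$ be the interaction dominance, smoothness and weak
convexity constants of $L$ (Assumption~\ref{ass}), and put
\[
  a=\frac{s\alpha}{1+s\alpha},\qquad b=s\beta,\qquad
  \nu=\min\Bigl\{1,\Bigl(\frac1{s\rho}-1\Bigr)^2\Bigr\},\qquad
  c=1-2\lambda a+\frac{\lambda^2}{\nu}.
\]
Hajizadeh, Lu and Grimmer \cite[Theorem~1]{HLG} assert\footnote{We refer throughout
to the arXiv version of \cite{HLG}, and have not compared it with the journal
version.} that if $\lambda\in(0,1]$ and
\begin{equation}\label{printedhyp}
  2a>b^3,\qquad \lambda<\nu(2a-b^3),
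\end{equation}
then the iterates approach the unique stationary point $z^*$ at the rate
\begin{equation}\label{printedrate}
  \|z_k-z^*\|\le(c+\lambda b^3)^k\|z_0-z^*\|.
\end{equation}

This statement cannot be proved, because it is false. The method can diverge
under \eqref{printedhyp} (Example~\ref{exdiv}), and \eqref{printedrate} fails even
for $L=(x^2-y^2)/2$ (Example~\ref{exrate}). The constant $c$ comes from the
analysis of PPM in \cite{GLWM}, where it bounds a ratio of \emph{squared}
distances, while \cite{HLG} applies it to distances. With the square root
restored, the claim is
\begin{equation}\label{restored}
  \|z_k-z^*\|\le(\sqrt c+\lambda b^3)^k\|z_0-z^*\|
  \qquad\text{whenever }\sqrt c+\lambda b^3<1.
\end{equation}

In this paper, we prove \eqref{restored} in full, with $\nu$ improved to $1$. The
argument of \cite{HLG} does not give \eqref{restored} either, since its bound on
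the distance between the EGM and PPM steps can also fail (Remark~\ref{remgap}).

Sections~\ref{lit} and~\ref{notation} review earlier work and fix the assumptions.
Section~\ref{prelim} turns interaction dominance into an inequality between
vectors, and Section~\ref{damped} records three Lipschitz estimates for one EGM
step. Sections~\ref{result} and~\ref{proof} state and prove the theorem.
Section~\ref{tight}, which the proof does not use, gives the counterexamples and
shows what survives of the range \eqref{printedhyp}.

\subsection{Related Literature}\label{lit}

The closest work is \cite{HLG}, and we know of no other argument for its theorem.
Table~\ref{table} compares its ingredients with ours. Grimmer et al.\
\cite[Lemma~2.4 and Proposition~2.6]{GLWM} used Schur complements to show that
interaction dominance makes the saddle envelope strongly convex-strongly concave.
Inequality \eqref{key} below is their result in operator form. We keep their idea
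and prove the inequality directly. Lee and Kim \cite{LK} connected interaction
dominance to negative comonotonicity, and inequalities of the form \eqref{key} are
studied as semimonotonicity by Evens et al.\ \cite{EPLP}.

\begin{table}[ht]
\centering
\begin{tabular}{p{3.2cm}||p{5.9cm}|p{5.3cm}}
 Task & Argument of \cite{HLG} & This paper\\ \hline
 Use interaction dominance
   & Saddle envelope calculus and the PPM theorem, cited from \cite{GLWM}
   & One block matrix inverse\\ \hline
 Control one EGM step
   & Third-order expansion of $(I+tF)^{-1}$ in $t$, and an integral remainder
   & Lipschitz continuity of $F$\\ \hline
\end{tabular}
\caption{Ingredients of the two arguments.}\label{table}
\end{table}

EGM is due to Korpelevich \cite{Kor}. Nemirovski \cite{Nem} viewed it as two
rounds of the fixed-point iteration that computes a proximal step, and this is the
idea of Case~1 of our proof. Sublinear rates for damped EGM under the weak Minty
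condition were proved by Diakonikolas et al.\ \cite{DDJ}, Pethick et al.\
\cite{PLPFC} and Gorbunov et al.\ \cite{GTHG}. Case~2 follows these works in
applying the structural assumption at the mid-point, and \eqref{coco} is a
standard cocoercivity estimate from that literature; see \cite[Lemma~4.1]{GTHG}
and \cite{FLC}. In Section~\ref{tight} we combine a descent inequality with an
error bound, as Tseng \cite{Tse} does. The scaled rotations used there are the
usual test problems \cite{GLWM,HLG,PLPFC,GTHG}.

\subsection{Notations and Assumptions}\label{notation}

Vectors carry the Euclidean norm and matrices the operator norm. We work under the
assumption of \cite{HLG}.

\begin{Ass}\label{ass}
The function $L$ is twice continuously differentiable, $0<s<1/\rho$, $\alpha>0$,
and the following hold at every point of $\R^n\times\R^m$.
\begin{enumerate}
\item Smoothness: $\|\nabla^2L\|\le\beta$.
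\item Weak convexity-weak concavity: $\nabla^2_{xx}L\succeq-\rho I$ and
      $-\nabla^2_{yy}L\succeq-\rho I$.
\item Interaction dominance:
\begin{align*}
 \nabla^2_{xx}L+\nabla^2_{xy}L\,(s^{-1}I-\nabla^2_{yy}L)^{-1}\nabla^2_{yx}L
   &\succeq\alpha I,\\
 -\nabla^2_{yy}L+\nabla^2_{yx}L\,(s^{-1}I+\nabla^2_{xx}L)^{-1}\nabla^2_{xy}L
   &\succeq\alpha I.
\end{align*}
\end{enumerate}
\end{Ass}

We write $G=sF$. This map is $C^1$ and $b$-Lipschitz, and its zeros are the
stationary points of $L$. Note that $0<a<1$ and $1-a=1/(1+s\alpha)$.

\section{Preliminaries}\label{prelim}

Interaction dominance enters our proof only through the next lemma.

\begin{Lem}\label{lem}
Suppose Assumption~\ref{ass} holds and $b<1$. Then $I+G$ is a bijection and $G$
has exactly one zero $z^*$. For any pair $(z,z')$, the differences $u=z-z'$ and
$d=G(z)-G(z')$ satisfy
\begin{align}
  \ip{d}{u+d}&\ge a\|u+d\|^2,\label{key}\\
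  \|d\|^2&\le b^2\,\frac{1-2a}{1-b^2}\,\|u+d\|^2.\label{size}
\end{align}
\end{Lem}

\begin{proof}
For each $z$, the map $r\mapsto z-G(r)$ is a contraction, so $I+G$ has an inverse
$R$. Since $\|\nabla G\|<1$, the inverse function theorem shows that $R$ is $C^1$.
Evaluate $P=I+s\nabla^2_{xx}L\succ0$, $Q=I-s\nabla^2_{yy}L\succ0$ and
$B=s\nabla^2_{xy}L$ at $R(z)$. Block inversion gives
\[
 \nabla R(z)=\begin{bmatrix}P&B\\-B^T&Q\end{bmatrix}^{-1}
 =\begin{bmatrix}S^{-1}&-C\\C^T&T^{-1}\end{bmatrix},
\]
where $S=P+BQ^{-1}B^T$, $T=Q+B^TP^{-1}B$ and $C=S^{-1}BQ^{-1}$. Interaction
dominance says exactly that $S,T\succeq(1+s\alpha)I$. The off-diagonal blocks
cancel in the quadratic form, so $\ip{h}{\nabla R\,h}\le(1-a)\|h\|^2$ for all $h$.
Integrating along the segment from $z'+G(z')$ to $z+G(z)$ gives
$\ip{u}{u+d}\le(1-a)\|u+d\|^2$, which is \eqref{key}. Then \eqref{size} follows from
\[
  \|d\|^2\le b^2\|(u+d)-d\|^2\le b^2\bigl((1-2a)\|u+d\|^2+\|d\|^2\bigr).
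\]

By \eqref{key} and \eqref{size}, the map $I-R$ is $a$-strongly monotone and
$\ell$-Lipschitz for some $\ell$. Hence $I-t(I-R)$ multiplies squared distances by
at most $1-2ta+t^2\ell^2$, and is a contraction for small $t>0$. Its fixed points
are the zeros of $G$, so there is exactly one.
\end{proof}

\section{Damped EGM}\label{damped}

Let $b<1$ and translate so that $z^*=0$. We write one step of \eqref{egm} from
$z=z_k$ as
\[
  p=G(z),\qquad w=z-p,\qquad v=G(w),\qquad z_{k+1}=z-\lambda v.
\]
Lipschitz continuity gives $\|p\|\le b\|z\|$ and $\|p-v\|\le b\|p\|$. Since
$w+v=z-(p-v)$, the triangle inequality yields
\begin{align}
  \|v\|&\le(1+b)\|p\|\le b(1+b)\|z\|,\label{vbound}\\
  \|w+v\|&\ge(1-b^2)\|z\|.\label{near}
\end{align}
Expanding $\|p-v\|^2\le b^2\|p\|^2$ and then using \eqref{vbound} gives
\begin{equation}\label{coco}
  2\ip vp\ge\|v\|^2+(1-b^2)\|p\|^2\ge\frac2{1+b}\|v\|^2.
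\end{equation}

\section{Main Result}

\subsection{Convergence Result}\label{result}

\begin{Thm}\label{main}
Let $L$ satisfy Assumption~\ref{ass} with $a>b^3$. Then $L$ has a unique stationary
point $z^*$, and for every $\lambda>0$ and every $z_0$, the iterates \eqref{egm}
satisfy
\[
  \|z_k-z^*\|\le q^k\|z_0-z^*\|,\qquad
  q=\sqrt{1-2\lambda a+\lambda^2}+\lambda b^3.
\]
If $\lambda<2(a-b^3)$, then $q^2\le1-2\lambda a+\lambda^2+2\lambda b^3<1$.
\end{Thm}

\begin{Rem}
Theorem~\ref{main} contains all of \eqref{restored}. Indeed,
$c\ge1-2\lambda a+\lambda^2\ge(1-\lambda a)^2$. Thus $q\le\sqrt c+\lambda b^3$, and
$\sqrt c+\lambda b^3<1$ forces $a>b^3$.
\end{Rem}

\begin{Rem}\label{remedit}
By the last assertion of the theorem, the printed statement
\eqref{printedhyp}--\eqref{printedrate} becomes true after two edits: square both
norms, and replace $b^3$ by $2b^3$ throughout. Example~\ref{exrate} shows that the
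squares are needed and that the coefficient $2$ in the rate is the smallest possible.
\end{Rem}

\subsection{Proof of Theorem~\ref{main}}\label{proof}

We apply Lemma~\ref{lem} once: at the proximal point if $a$ is large, and at the
mid-point $w$ if $a$ is small.

\begin{proof}[Proof of Theorem~\ref{main}]
Since $b^3<a<1$, Lemma~\ref{lem} applies. Put $\sigma=\sqrt{1-2\lambda a+\lambda^2}$,
so that $q=\sigma+\lambda b^3$. In the notation of Section~\ref{damped}, we must
show $\|z-\lambda v\|\le q\|z\|$.

\smallskip\noindent\emph{Case 1: $2a\ge b^2$.}
Write $z=r+g$ with $g=G(r)$. Lemma~\ref{lem} for the pair $(r,0)$ gives
$\ip gz\ge a\|z\|^2$ and $\|g\|\le b\|z\|$, so $\|z-\lambda g\|\le\sigma\|z\|$.
Moreover,
\[
  \|v-g\|\le b\|w-r\|=b\|G(r)-G(z)\|\le b^2\|g\|\le b^3\|z\|.
\]
The triangle inequality finishes this case.

\smallskip\noindent\emph{Case 2: $2a<b^2$.}
Here $2b^3<b^2$, so $b<1/2$, and \eqref{vbound} gives $\|v\|\le\frac34\|z\|$. Use
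$z=(w+v)+(p-v)$, then \eqref{coco}, and then Lemma~\ref{lem} for the pair $(w,0)$,
with $1-2a\le1$ in \eqref{size}:
\[
  \ip vz\ \ge\ \ip v{w+v}-\frac b{1+b}\|v\|^2
  \ \ge\ \bigl[a(1-b^2)^2-b^3(1-b)\bigr]\frac{\|w+v\|^2}{(1-b^2)^2}.
\]
The bracket is at least $a-b^3+b^2(b^2-2a)>a-b^3>0$. So \eqref{near} gives
$\ip vz\ge(a-b^3)\|z\|^2$, and
\[
  \|z-\lambda v\|^2\le\Bigl(1-2\lambda(a-b^3)+\tfrac9{16}\lambda^2\Bigr)\|z\|^2.
\]
This is at most $q^2\|z\|^2$, because $\sigma\ge1-\lambda a$ gives
$q^2\ge1-2\lambda(a-b^3)+(1-2ab^3)\lambda^2$, and $2ab^3<b^5<1/32$.

\smallskip
Finally, if $\lambda<2(a-b^3)$, then $\sigma\le(1+\sigma^2)/2<1-\lambda b^3$. Hence
$\sigma<q<1$ and $q^2=\sigma^2+\lambda b^3(\sigma+q)\le\sigma^2+2\lambda b^3<1$.
\end{proof}

\subsection{Tightness of the Rate and the Parameter Range}\label{tight}

For $0<b<1$ and $-b^2<\theta\le b$, let $\omega=\sqrt{b^2-\theta^2}$ and consider
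\begin{equation}\label{quad}
  L(x,y)=\frac1s\Bigl(\frac\theta2x^2+\omega xy-\frac\theta2y^2\Bigr),
  \qquad x,y\in\R.
\end{equation}
It satisfies Assumption~\ref{ass} with $s\beta=b$, any $\rho>0$ with
$-\theta\le s\rho<1$, and
\begin{equation}\label{atheta}
  s\alpha=\theta+\frac{\omega^2}{1+\theta},\qquad\text{that is,}\qquad
  a=\frac{\theta+b^2}{1+2\theta+b^2}.
\end{equation}
Identify $(x,y)$ with $x+iy$. Then $G$ is multiplication by $\mu=\theta-i\omega$,
the stationary point is $0$, and one step of \eqref{egm} is multiplication by
$1-\lambda\mu(1-\mu)$.

\begin{Ex}[Divergence under the printed hypotheses]\label{exdiv}
Take $L=-\frac12x^2+2xy+\frac12y^2$ and $s=1/3$. Then $\rho=1$, $\beta=\sqrt5$ and
$\alpha=-1+4/(3-1)=1$. Thus $a=1/4$, $\nu=1$ and $b^3=5\sqrt5/27<0.42$, so
\eqref{printedhyp} holds for every $\lambda\in(0,0.08]$. However,
$\mu=-(1+2i)/3$ and $\mu(1-\mu)=-10i/9$. For every $\lambda>0$ and $z_0\ne0$,
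\[
  \|z_k\|^2=\Bigl(1+\tfrac{100}{81}\lambda^2\Bigr)^k\|z_0\|^2\longrightarrow\infty.
\]
\end{Ex}

\begin{Ex}[Failure of the printed rate]\label{exrate}
Take $L=(x^2-y^2)/2$ with $\alpha=\beta=\rho=1$ and $s=b\le1/2$, so that $\nu=1$.
Each step multiplies $z_k$ by
\[
  1-\lambda b(1-b)=1-\lambda a+\frac{\lambda b^3}{1+b}.
\]
The values $s=1/10$ and $\lambda=1/100$ satisfy \eqref{printedhyp}, even with $2b^3$
in place of $b^3$. They make this factor $0.9991$, whereas
$c+2\lambda b^3<0.9984$. So the norms must be squared. The squared factor is
$1-2\lambda a+\frac2{1+b}\lambda b^3+O(\lambda^2)$. Letting $\lambda\to0$ and then
$b\to0$ shows that the coefficient $2$ in Remark~\ref{remedit} cannot be lowered in
the rate.
\end{Ex}

\begin{Rem}\label{remgap}
The argument of \cite{HLG} bounds the distance between the damped EGM and PPM steps
by $\lambda b^3\|z-z^*\|$. On \eqref{quad}, that distance is
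\[
  \lambda\Bigl|\mu(1-\mu)-\frac\mu{1+\mu}\Bigr|\,\|z\|
  =\frac{\lambda b^3}{|1+\mu|}\|z\|
  =\lambda b^3\sqrt{\frac{1-2a}{1-b^2}}\,\|z\|.
\]
The bound therefore fails when $2a<b^2$. This is why Case~2 avoids the comparison.
\end{Rem}

We close by showing that \eqref{quad} is the worst case for convergence.

\begin{Prop}\label{exact}
Let $L$ satisfy Assumption~\ref{ass} with $b<1$, and let $\lambda>0$. Then $a<1/2$.
Define
\[
  \theta=\frac{a-(1-a)b^2}{1-2a},\qquad
  \Lambda=1+\frac{2\theta}{b^2}+\frac{1-b^2}{1-2\theta+b^2}.
\]
If $\lambda<\Lambda$, then
\[
  \|z_{k+1}-z^*\|^2\le
  \bigl(1-\lambda(\Lambda-\lambda)a^2(1-b^2)^2\bigr)\|z_k-z^*\|^2.
\]
If $\lambda\ge\Lambda$, then some quadratic satisfies Assumption~\ref{ass} with the
same $s,\alpha,\beta$ (and with $\rho=\beta$), and its iterates fail to converge to
its stationary point from every other starting point.
\end{Prop}

\begin{proof}
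If $a\ge1/2$, then \eqref{size} would make $G$ constant, although it has exactly one
zero. So $a<1/2$. Expanding \eqref{key} gives
$(1-2a)\ip ud\ge a\|u\|^2-(1-a)\|d\|^2$. Since $\|d\|\le b\|u\|$,
\begin{equation}\label{two}
  \ip ud\ge\theta\|u\|^2\qquad\text{and}\qquad\ip ud\ge\frac\theta{b^2}\|d\|^2.
\end{equation}
In particular $\theta\le b$, so $1-2\theta+b^2>0$. Also,
\begin{equation}\label{thetalow}
  \theta+b^2=\frac{a(1-b^2)}{1-2a}>0.
\end{equation}

Use the notation of Section~\ref{damped}. The pair $(z,w)$ has $u=p$ and $u-d=v$, so
\eqref{two} gives $\|v\|^2\le(1-2\theta+b^2)\|p\|^2$. For the pair $(w,0)$ it gives
$\ip vw\ge\theta\|v\|^2/b^2$. With the first inequality of \eqref{coco}, we obtain
$2\ip vz=2\ip vw+2\ip vp\ge\Lambda\|v\|^2$. Therefore
\[
  \|z-\lambda v\|^2\le\|z\|^2-\lambda(\Lambda-\lambda)\|v\|^2.
\]
By \eqref{key} and \eqref{near}, $\|v\|\ge a\|w+v\|\ge a(1-b^2)\|z\|$, which proves
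the first claim.

For the second, take \eqref{quad} with this $\theta$. By \eqref{atheta} it has the
given $a$. Since
\[
  2\operatorname{Re}\frac1{\mu(1-\mu)}
  =2\operatorname{Re}\Bigl(\frac1\mu+\frac1{1-\mu}\Bigr)=\Lambda,
\]
we have $|1-\lambda\mu(1-\mu)|^2=1+\lambda(\lambda-\Lambda)|\mu(1-\mu)|^2\ge1$.
\end{proof}

In two regimes, the whole printed range of $\lambda$ still gives linear convergence.

\begin{Cor}
Suppose Assumption~\ref{ass} and \eqref{printedhyp} hold. If $b\le1/4$ or $a\ge b^3$,
then damped EGM converges linearly to $z^*$.
\end{Cor}

\begin{proof}
In both cases $b<1$, so it suffices to show $\Lambda\ge2a-b^3$. By \eqref{thetalow},
\[
  \Lambda>\frac{2a(1-b^2)}{b^2(1-2a)}-\frac{4b^2}{1+3b^2}.
\]
If $b\le1/4$, then $2a>b^3$ gives
\[
  \Lambda-2a+b^3>\frac{2a(1-2b^2)}{b^2}+b^3-\frac b{1+3b^2}
  >b(1-b^2)-\frac b{1+3b^2}>0.
\]
If $a\ge b^3$, then $1-2b^3\ge1-2a>0$ and
\[
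  \frac{1-b^2}{1-2a}-b^2\ \ge\ \frac{1-b^2}{1-2b^3}-b^2
  =\frac1{1+b}+\frac{2b\bigl[(b-\frac12)^2+(b^2-\frac12)^2+b^5\bigr]}{(1+b)(1-2b^3)}
  \ \ge\ \frac1{1+b}.
\]
Hence $\Lambda-2a>\frac{2b}{1+b}-\frac{4b^2}{1+3b^2}
=\frac{2b(1-b)^2}{(1+b)(1+3b^2)}>0$.
\end{proof}

\section{Conclusion}

Positive interaction dominance bounds the diagonal blocks of $(I+s\nabla F)^{-1}$,
and so yields inequality \eqref{key}. That inequality and Lipschitz continuity
suffice for the linear rate of \cite{HLG} with its square root restored. Quadratic
examples show that the printed statement must be corrected. For $s\beta<1$, the same
examples mark exactly where the convergence guarantee in terms of $s$, $\alpha$,
$\beta$ and $\lambda$ ends.

\begin{thebibliography}{99}

\bibitem{DDJ} J.~Diakonikolas, C.~Daskalakis and M.~I. Jordan,
\emph{Efficient methods for structured nonconvex-nonconcave min-max optimization},
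AISTATS, 2021, pp.~2746--2754.

\bibitem{EPLP} B.~Evens, P.~Pas, P.~Latafat and P.~Patrinos,
\emph{Convergence of the preconditioned proximal point method and Douglas--Rachford
splitting in the absence of monotonicity}, arXiv:2305.03605.

\bibitem{FLC} Y.~Fan, Y.~Li and B.~Chen,
\emph{Weaker MVI condition: extragradient methods with multi-step exploration},
ICLR, 2024.

\bibitem{GTHG} E.~Gorbunov, A.~Taylor, S.~Horv\'ath and G.~Gidel,
\emph{Convergence of proximal point and extragradient-based methods beyond
monotonicity: the case of negative comonotonicity}, ICML, 2023; arXiv:2210.13831.

\bibitem{GLWM} B.~Grimmer, H.~Lu, P.~Worah and V.~Mirrokni,
\emph{The landscape of the proximal point method for nonconvex-nonconcave minimax
optimization}, Mathematical Programming (2023); arXiv:2006.08667.

\bibitem{HLG} S.~Hajizadeh, H.~Lu and B.~Grimmer,
\emph{On the linear convergence of extra-gradient methods for nonconvex-nonconcave
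minimax problems}, arXiv:2201.06167. Journal version: INFORMS Journal on
Optimization, doi:10.1287/ijoo.2022.0004.

\bibitem{Kor} G.~M. Korpelevich,
\emph{The extragradient method for finding saddle points and other problems},
Matecon \textbf{12} (1976), 747--756.

\bibitem{LK} S.~Lee and D.~Kim,
\emph{Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax
problems}, NeurIPS, 2021; arXiv:2106.02326.

\bibitem{Nem} A.~Nemirovski,
\emph{Prox-method with rate of convergence $O(1/t)$ for variational inequalities with
Lipschitz continuous monotone operators and smooth convex-concave saddle point
problems}, SIAM J. Optim. \textbf{15} (2004), 229--251.

\bibitem{PLPFC} T.~Pethick, P.~Latafat, P.~Patrinos, O.~Fercoq and V.~Cevher,
\emph{Escaping limit cycles: global convergence for constrained nonconvex-nonconcave
minimax problems}, ICLR, 2022; arXiv:2302.09831.

\bibitem{Tse} P.~Tseng,
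\emph{On linear convergence of iterative methods for the variational inequality
problem}, J. Comput. Appl. Math. \textbf{60} (1995), 237--252.

\end{thebibliography}
\end{document}
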